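# A Dimension-Independent Discriminant for Dependent and Corrupted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-match statistic counts the edges of an optimal matching that join different classes. For independent samples it is known to give a consistent estimate of Henze–Penrose divergence. We prove that consistency persists for dependent data, with no mixing condition, even if an adversary who sees the data replaces $o(N)$ of the $N$ observations. Replacing a fraction $\varepsilon$ causes an asymptotic error of order at most $\sqrt\varepsilon$, with the same constant in every dimension, and this order is attained. The main tool is a Pfaffian bound on the variety of optimal matchings that vertex deletions can produce.

## 1. Introduction

A divergence between two class distributions indicates how hard they are to tell apart before any classifier is trained. The Henze–Penrose (HP) divergence is useful for this purpose because it controls the Bayes error and can be read from a graph built on the data.

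Let $(S,\rho)$ be a complete separable metric space, such as $\mathbb R^d$. A labeled observation $Z=(X,Y)\in S\times\{0,1\}$ has law $\pi$, with priors $c_0,c_1>0$ and class distributions $P_0,P_1$. Put $P=c_0P_0+c_1P_1$ and $\eta(x)=\Pr(Y=1\mid X=x)$. The Bayes error is $P_e=\int\min(\eta,1-\eta)\,dP$, and the HP-divergence is
$$
D_c=1-\frac{a}{c_0c_1}\in[0,1],\qquad a=\int\eta(1-\eta)\,dP .
$$
This agrees with the usual formula when densities exist. In this notation the bounds of [2] are
$$
\tfrac12-\tfrac12\sqrt{1-4a}\le P_e\le 2a. \tag{1}
$$

Sekeh, Oselio and Hero [1] estimate $D_c$ by $\widehat D=1-N\mathcal A/(mn)$, where $m,n$ are the class sizes, $N=m+n$, and $\mathcal A$ is Rosenbaum's cross-match statistic [3]. Their theorem states that $\widehat D\to D_c$ almost surely for independent samples with densities. It rests on their Assumption 1, that adding two points changes $\mathcal A$ by at most a constant $k_d$.

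That assumption is false, and we determine what can replace it. For i.i.d. data with $P_0=P_1$, altering $k$ observations changes $\mathcal A$ by $O(\sqrt{Nk})$ with high probability, uniformly over all alterations and all metric spaces. This order is sharp for every $1\le k\le N/2$. For general $P_0,P_1$ the bound has an additional $o(N)$ term.

Our main result, Theorem 2, follows from this bound and a coupling. If the running average of the conditional densities of the observations converges in $L^1$, and a fraction $\varepsilon$ of the observations is replaced arbitrarily, then
$$
\limsup_{N\to\infty}|\widehat D-D_c|\le \frac{34\sqrt\varepsilon}{c_0c_1}\qquad\text{a.s.}
$$
The theorem of [1] is the case of independent, uncorrupted samples.

Section 2 reviews earlier results and Section 3 sets up the statistic. Section 4 contains the theorems and their proofs. Examples follow in Section 5 and closing remarks in Section 6.

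## 2. Related Work

Friedman and Rafsky [4] count the edges between classes in a minimal spanning tree. The limit of this FR statistic was found by Henze and Penrose [5], and convergence rates are given in [6]. Its stability under changes to the sample comes from a degree bound that grows with the dimension.

The closest result to ours is due to Arias-Castro and Pelletier [7]. They obtain the cross-match limit without Assumption 1, for independent samples with densities on $\mathbb R^d$, $d\ge2$. Mukherjee et al. [8] treat several classes and prove a conditional central limit theorem. Ghosh et al. [9] treat optimal derangements. Huang and Sen [10], building on [11], allow metric spaces under conditions on the graph. These results all concern independent, uncorrupted observations. We know of no earlier consistency theorem for the cross-match estimator under dependence or adversarial corruption.

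Several ideas in our proofs are borrowed. Pfaffians were applied to matchings by Tutte [12], and isolating the optimal matching as a dominant term is the method of [13]. Counting patterns by linear independence is in the spirit of [14]. A simpler relative of Lemma 1 is the bounded VC-dimension of unique shortest paths [15]. Lemmas 2 and 3 adapt Dudley's sampling and chaining arguments [16]. Lemma 4 combines the scarcity of long edges, as in [7], with a Lusin-type argument, as in [11].

Lemma 5 uses the soft local times of Popov and Teixeira [17], which were used in [18] to compare Markov chains with i.i.d. sequences. Conditional densities given the past appear as a hypothesis for ergodic density estimation in [19].

## 3. The Cross-Match Test Statistic

Let $\mathcal Z=((x_1,y_1),\dots,(x_N,y_N))$ be a list of labeled points and let $V=\{1,\dots,N\}$. Give the pair $\{i,j\}$ weight $\rho(x_i,x_j)$, and let $M^*$ be a matching of $\lfloor N/2\rfloor$ edges with least total weight. To resolve ties, enumerate the pairs in a fixed order and prefer the matching with the smaller sum of $2^{-r}$ over the ranks $r$ of its edges. If $m$ labels equal $1$ and $n=N-m$, define
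$$
\mathcal A(\mathcal Z)=\sum_{\{i,j\}\in M^*}\mathbf 1\{y_i\ne y_j\},\qquad
\widehat D(\mathcal Z)=1-\frac{N}{mn}\mathcal A(\mathcal Z).
$$
Set $\widehat D=0$ if $mn=0$. Since $\mathcal A\le\min(m,n)$, we always have $|\widehat D|\le1$.

For $U\subseteq V$ of even size, let $M(U)$ be the optimal perfect matching of $U$, with the same tie rule. Adding a sufficiently small positive multiple of $2^{-r}$ to the $r$th weight makes every $M(U)$ a unique minimizer. For an integer $\kappa\ge2$, put
$$
\mathcal M_\kappa=\{M(U):\ |V\setminus U|<\kappa\}.
$$
This family does not depend on the labels.

A *$k$-corruption* of $\mathcal Z$ is any list $\mathcal Z'$ of length $N$ that differs from $\mathcal Z$ in at most $k$ entries. Both features and labels may be altered.

Remove from the optimal matching of $\mathcal Z'$ the at most $k$ edges that touch an altered entry. The remaining edges cover a set $U$ with $|V\setminus U|\le2k+1$. They must form $M(U)$, since otherwise substituting $M(U)$ would improve the matching. Hence for every $k$-corruption there is $M\in\mathcal M_{2k+2}$ with
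$$
0\le \mathcal A(\mathcal Z')-\sum_{\{i,j\}\in M}\mathbf 1\{y_i\neq y_j\}\le k. \tag{2}
$$

A union bound over $\mathcal M_\kappa$ would give fluctuations of order $\sqrt{N\kappa\log(eN/\kappa)}$. The first three lemmas below remove the logarithm.

## 4. HP-Divergence Estimation

Let $Z_1,Z_2,\dots$ be random labeled observations. Our only hypothesis on their joint law is the following.

**Condition 1.** There is a $\sigma$-finite measure $\lambda$ on $S\times\{0,1\}$ such that $\pi$ has a $\lambda$-density $p$, the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$ has a $\lambda$-density $f_i$, and
$$
\Big\|\frac1N\sum_{i=1}^N f_i-p\Big\|_{L^1(\lambda)}\to0\qquad\text{a.s.}
$$

Two independent i.i.d. samples, interleaved so that $m/N\to c_1$, satisfy this for any $P_0,P_1$. Indeed, take $\lambda=\pi$ and $f_i(x,y)=\mathbf 1\{y=y_i\}/c_{y_i}$. Dependent examples are given in Section 5.

We start with two deterministic lemmas, valid for arbitrary edge weights.

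**Lemma 1.** *Fix $W\subseteq V$ and a set $H_v\subseteq V$ for each $v\in W$. For a matching $M$, let $\tau_v(M)=1$ if $v$ is matched to a vertex of $H_v$, and $\tau_v(M)=0$ otherwise. As $M$ ranges over $\mathcal M_\kappa$, the vector $\tau(M)\in\{0,1\}^W$ takes at most $\sum_{i\le\kappa}\binom{2|W|}{i}$ values.*

**Proof.** If $N$ is odd, add a vertex with arbitrary weights and extend the tie rule to it. We may thus assume that $|V|$ is even, that the matchings in question are $M(V\setminus T)$ with $|T|\le\kappa$, and that each $M(U)$ is the unique minimizer for weights $w$.

Take variables $t=(t_v)_{v\in W}$ and a number $\beta>0$. Let $K(t)$ be the skew-symmetric matrix whose $(i,j)$ entry, for $i<j$, is $e^{-\beta w_{ij}}$, multiplied by $t_i$ if $i\in W$ and $j\in H_i$, and by $t_j$ if $j\in W$ and $i\in H_j$. Square brackets denote principal submatrices. Expanding the Pfaffian over the perfect matchings of $V\setminus T$ gives
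$$
F_T(t):=\operatorname{Pf}K(t)[V\setminus T]=\sum_M\pm e^{-\beta w(M)}\,t^{\tau(M)} .
$$
As $\beta\to\infty$, the polynomial $e^{\beta w(M(V\setminus T))}F_T$ converges coefficientwise to $\pm t^{\tau(M(V\setminus T))}$.

Choose one $T$ for each value of $\tau$. Distinct monomials are linearly independent, and linear independence is an open condition. We can therefore fix $\beta$ so large that the chosen $F_T$ are linearly independent over $\mathbb R$. By the case $T=\emptyset$, we can also require that $K_0=K(1,\dots,1)$ is invertible. It remains to bound the dimension of the span of the $F_T$ with $|T|\le\kappa$.

Let $e_i$ denote the coordinate vectors. Every column of $K(t)-K_0$ is a combination of the $2|W|$ fixed vectors
$$
e_v\quad\text{and}\quad\sum_{j\in H_v\setminus W}(K_0)_{jv}\,e_j,\qquad v\in W.
$$
Over the field of rational functions in $t$,
$$
K(t)^{-1}-K_0^{-1}=-K_0^{-1}\big(K(t)-K_0\big)K(t)^{-1}.
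$$
So the columns of this difference lie in the span of fixed, linearly independent real vectors $b_1,\dots,b_r$, with $r\le2|W|$. Because the difference is skew-symmetric,
$$
K(t)^{-1}=K_0^{-1}+B\,\Gamma(t)B^{\mathsf T},\qquad B=(b_1,\dots,b_r), \tag{3}
$$
for a skew-symmetric $r\times r$ matrix $\Gamma(t)$.

For skew-symmetric $C$, put $\omega_C=\sum_{i<j}C_{ij}\,e_i\wedge e_j$. In the exterior algebra, $\exp\omega_C=\sum_{|T|\text{ even}}\operatorname{Pf}C[T]\,e_T$, where $e_T$ is the ordered wedge product. Two-forms commute, so (3) gives
$$
\exp\omega_{K(t)^{-1}}=\exp\omega_{K_0^{-1}}\wedge\sum_{I\subseteq\{1,\dots,r\},\ |I|\text{ even}}\operatorname{Pf}\Gamma(t)[I]\;b_I .
$$
Comparing coefficients of $e_T$ shows that $\operatorname{Pf}\big(K(t)^{-1}[T]\big)$ is a real linear combination of the functions $\operatorname{Pf}\Gamma(t)[I]$ with $|I|\le|T|$.

Finally, taking square roots in Jacobi's identity for complementary minors gives
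$$
F_T(t)=\pm\operatorname{Pf}K(t)\cdot\operatorname{Pf}\big(K(t)^{-1}[T]\big)
$$
as rational functions. All $F_T$ with $|T|\le\kappa$ therefore lie in the real span of the functions $\operatorname{Pf}K(t)\operatorname{Pf}\Gamma(t)[I]$ with $|I|\le\kappa$. There are at most $\sum_{i\le\kappa}\binom ri$ of these. $\square$

Let $\Delta(M,M')$ be the number of vertices whose partners in $M$ and $M'$ differ, counting "unmatched" as a possible partner. This is a metric on matchings.

**Lemma 2.** *Let $0<\delta\le1$. A subfamily of $\mathcal M_\kappa$ with pairwise distances at least $\delta N$ has at most $(44/\delta)^{2\kappa}$ members.*

**Proof.** Let $R$ be its size and put $z=(\log R)/\kappa$. We may assume $z\ge1$. We first show that
$$
R\le\sum_{i\le\kappa}\binom ri\quad\text{for some integer }r\le16\kappa z/\delta. \tag{4}
$$
Put $q=4\log R/(\delta N)$. If $q>1$, then (4) holds with $r=N$, by counting the sets $V\setminus U$.

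If $q\le1$, put each vertex in $W$ with probability $q$ and choose each $H_v$ uniformly among the subsets of $V$, all independently. A vertex at which two matchings differ separates their $\tau$-vectors with probability $q/2$. Two given members of the subfamily thus have the same vector with probability at most $e^{-q\delta N/2}=R^{-2}$. So all $R$ vectors are distinct with probability greater than $1/2$. Also $|W|\le2qN$ with probability at least $1/2$. Some outcome has both properties, and Lemma 1 gives (4).

We have $\sum_{i\le\kappa}\binom ri\le(er'/\kappa)^\kappa$ whenever $r'\ge\max(r,\kappa)$. Hence (4) gives
$$
z\le\log(16e/\delta)+\log z\le\log(44/\delta)+z/2,
$$
which is the claim. $\square$

**Lemma 3.** *Fix the weights and let $Y_1,\dots,Y_N$ be independent labels. Put*
$$
\Phi(M)=\sum_{\{i,j\}\in M}\big(\mathbf 1\{Y_i\ne Y_j\}-\Pr(Y_i\ne Y_j)\big).
$$
*For $u\ge0$, with probability at least $1-e^{-u}$,*
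$$
\max_{M\in\mathcal M_\kappa}|\Phi(M)|\le10\sqrt{N(\kappa+u)} .
$$

**Proof.** Suppose $\Delta(M,M')\le h$. Then $\Phi(M)-\Phi(M')=\Phi(M\setminus M')-\Phi(M'\setminus M)$. Each term on the right is a sum of at most $h/2$ independent centered variables with range one. Cauchy–Schwarz and Hoeffding's lemma give $Ee^{\theta(\Phi(M)-\Phi(M'))}\le e^{\theta^2h/4}$ for all real $\theta$, so
$$
\Pr\big(|\Phi(M)-\Phi(M')|>\sqrt{hs}\big)\le2e^{-s}. \tag{5}
$$

Let $\mathcal N_0$ consist of the empty matching. For $j\ge1$, let $\mathcal N_j$ be a maximal subfamily of $\mathcal M_\kappa$ with pairwise distances at least $4^{-j}N$. For large $j$ it is all of $\mathcal M_\kappa$. Link each member of $\mathcal N_j$ to a member of $\mathcal N_{j-1}$ within distance $4^{1-j}N$. Apply (5) to these links with
$$
s_j=2\kappa\log(44\cdot4^j)+(j+1)\log2+u\le12j(\kappa+u).
$$
By Lemma 2, the total failure probability is at most $\sum_{j\ge1}2^{-j}e^{-u}=e^{-u}$. Outside this event, summing along the links gives
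$$
|\Phi(M)|\le\sqrt{12N(\kappa+u)}\sum_{j\ge1}2^{1-j}\sqrt j .
$$
The last sum is at most $2\sqrt2$ by Jensen's inequality, and $2\sqrt{24}<10$. $\square$

The next lemma controls the bias for all the matchings $M(U)$ at once. Define
$$
R_N=\max_U\sum_{\{i,j\}\in M(U)}\big(\eta(x_i)-\eta(x_j)\big)^2 .
$$

**Lemma 4.** *For each $\delta>0$ there are a Borel set $Q$ with $P(Q)>1-\delta$ and an integer $L$ such that every list satisfies*
$$
R_N\le\delta^2N+\#\{i:x_i\notin Q\}+L^2 .
$$

**Proof.** Partition $S$ into finitely many Borel sets on each of which $\eta$ varies by at most $\delta$. By regularity of $P$, they have closed subsets $C_l$ of total mass greater than $1-\delta$. As $r\downarrow0$, the sets
$$
Q_r=\bigcup_l\Big\{x\in C_l:\ \rho\Big(x,\bigcup_{l'\ne l}C_{l'}\Big)>r\Big\}
$$
increase to $\bigcup_lC_l$. Fix $r$ with $P(Q_r)>1-\delta$. By separability, $Q_r$ contains finitely many disjoint Borel cells of diameter at most $r$ whose union $Q$ has mass greater than $1-\delta$. Let $L$ be their number.

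An edge of length at most $r$ with both ends in $Q$ contributes at most $\delta^2$. A longer edge with both ends in $Q$ joins two different cells. Two such edges cannot join the same pair of cells, because pairing their endpoints within the cells would lower the weight. So there are at most $L^2$ of them. Every other edge has an endpoint outside $Q$, and no edge contributes more than one. $\square$

The last lemma shows that, once time order is forgotten, dependence amounts to a small corruption.

**Lemma 5.** *Under Condition 1 one can construct, from $(Z_i)$ and additional independent randomness, an i.i.d. sequence $(\widetilde Z_i)$ with law $\pi$ that has the following property. Almost surely, the multisets $\{Z_1,\dots,Z_N\}$ and $\{\widetilde Z_1,\dots,\widetilde Z_N\}$ have $N-o(N)$ elements in common.*

**Proof.** It suffices to construct a coupling of the two sequences, since we can then draw $(\widetilde Z_i)$ from its conditional law given $(Z_i)$.

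Let $\Pi$ be a Poisson process of points $(z,h)$, $h>0$, with intensity $\lambda(dz)\,dh$. Set $G_0=0$. At step $i$, increase $s$ from zero until the graph of $G_{i-1}+sf_i$ meets an unused point of $\Pi$. Call this point $(Z_i,h_i)$, let $\xi_i$ be the value of $s$, and put $G_i=G_{i-1}+\xi_if_i$.

This is the construction of [17, Section 4]. Given the earlier steps, $\xi_i$ and $Z_i$ are independent, $\xi_i$ is standard exponential, and $Z_i$ has density $f_i$. The unused points, with heights measured from $G_i$, form an independent copy of $\Pi$. These facts follow by induction: dividing the current heights by $f_i$ on $\{f_i>0\}$ gives a unit-rate Poisson process with i.i.d. marks of density $f_i$, which restarts at its first arrival.

Consequently $(Z_i)$ has the required law, and $(\xi_i)$ is an i.i.d. sequence independent of $(Z_i)$.

We use the following fact twice. By Burkholder's inequality, a sum of $N$ martingale differences bounded in absolute value by $1+\xi_i$ has fourth moment $O(N^2)$. By Borel–Cantelli it is $o(N)$ almost surely, even if the differences depend on $N$.

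*Step 1: $\|G_N-Np\|_1=o(N)$ almost surely.* Condition on $(Z_i)$, which fixes the $f_i$. By Condition 1 it suffices to show that $\Psi_N=\|\sum_{i\le N}(\xi_i-1)f_i\|_1$ is $o(N)$.

Fix $L$, and for $1\le l\le L$ let $g_l$ be the sum of $f_i$ over $(l-1)N/L<i\le lN/L$. Condition 1 gives $g_l/N\to p/L$ in $L^1$. As the $f_i$ are nonnegative,
$$
E\Psi_N\le\int\Big(\sum_{i\le N}f_i^2\Big)^{1/2}d\lambda\le\int\Big(\sum_{l\le L}g_l^2\Big)^{1/2}d\lambda=\frac N{\sqrt L}+o(N).
$$
Since $L$ is arbitrary, $E\Psi_N=o(N)$. Also $\Psi_N$ is 1-Lipschitz in each $\xi_i$, so its Doob martingale differences are bounded by $1+\xi_i$. Hence $\Psi_N=o(N)$ almost surely.

*Step 2: $K_N:=\#\{i\le N:h_i>Np(Z_i)\}$ is $o(N)$ almost surely.* We no longer condition on $(Z_i)$. Put
$$
\phi_i(s)=\int f_i\,\mathbf 1\{G_{i-1}+sf_i>Np\}\,d\lambda,\qquad \alpha_i=\int_0^{\xi_i}\phi_i(s)\,ds\le\xi_i .
$$
Given the earlier steps, both $\mathbf 1\{h_i>Np(Z_i)\}$ and $\alpha_i$ have mean $\int_0^\infty e^{-s}\phi_i(s)\,ds$. Thus $K_N-\sum_{i\le N}\alpha_i=o(N)$ almost surely.

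Moreover, $\alpha_i$ is the measure of the region between the graphs of $G_{i-1}$ and $G_i$ that lies above the graph of $Np$. So $\sum_{i\le N}\alpha_i=\int(G_N-Np)^+d\lambda$, which is $o(N)$ by Step 1.

*Step 3: the i.i.d. sequence.* Order the points of $\Pi$ with $p(z)>0$ by $h/p(z)$. Their locations $\widetilde Z_1,\widetilde Z_2,\dots$ are i.i.d. with law $\pi$. The number $J_N$ of points with $h\le Np(z)$ satisfies $J_N/N\to1$ almost surely. The two multisets share at least $N-K_N-(J_N-N)^+$ elements. $\square$

We can now give the finite-sample bound that replaces Assumption 1.

**Theorem 1.** *Let $\mathcal Z$ consist of $N$ i.i.d. observations with law $\pi$. Let $0\le k\le N$ and $u\ge0$. With probability at least $1-3e^{-u}$, every $k$-corruption $\mathcal Z'$ of $\mathcal Z$ satisfies*
$$
-16\sqrt{N(k+1+u)}\ \le\ \mathcal A(\mathcal Z')-Na\ \le\ 16\sqrt{N(k+1+u)}+R_N .
$$
*Here $R_N$ is computed from the uncorrupted features, and $R_N=0$ if $P_0=P_1$.*

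**Proof.** Write $\eta_i=\eta(X_i)$ and $v_i=\eta_i(1-\eta_i)\in[0,1/4]$. Given the features, the family $\mathcal M_{2k+2}$ is fixed, the labels are independent, and
$$
\Pr(Y_i\ne Y_j\mid X_1,\dots,X_N)=v_i+v_j+(\eta_i-\eta_j)^2 .
$$
Let $M=M(U)$ be the matching in (2). Then, for some $\sigma\in[0,k]$,
$$
\mathcal A(\mathcal Z')-Na=\Phi(M)+\Big(\sum_{i\in V}v_i-Na\Big)+\Big(\sigma-\sum_{i\notin U}v_i\Big)+\sum_{\{i,j\}\in M}(\eta_i-\eta_j)^2 .
$$

Put $b=\sqrt{N(k+1+u)}$. By Lemma 3, with probability at least $1-e^{-u}$ the first term has absolute value at most $10\sqrt2\,b$ for all $M\in\mathcal M_{2k+2}$. By Hoeffding's inequality, with probability at least $1-2e^{-u}$ the second has absolute value at most $\sqrt{Nu/32}$. The third lies in $[-(2k+1)/4,\,k]\subseteq[-b,b]$. The fourth lies in $[0,R_N]$. Since $10\sqrt2+32^{-1/2}+1<16$, the theorem follows. $\square$

In the main theorem the observations are listed in uniformly random order, independently of the data. This only prevents the tie rule from using time order.

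**Theorem 2.** *Assume Condition 1. For each $N$, let $\mathcal Z'_N$ be any $k_N$-corruption of the shuffled list of $Z_1,\dots,Z_N$. Both $k_N$ and the corruption may depend on all the data and on the shuffle. Put $\varepsilon=\limsup k_N/N$. Then, almost surely,*
$$
\limsup_{N\to\infty}\big|\widehat D(\mathcal Z'_N)-D_c\big|\le\frac{34\sqrt\varepsilon}{c_0c_1}.
$$
*In particular, $\widehat D(\mathcal Z'_N)\to D_c$ almost surely whenever $k_N=o(N)$.*

**Proof.** Take $(\widetilde Z_i)$ from Lemma 5. For each $N$, choose a bijection between the first $N$ terms of the two sequences that pairs as many equal terms as possible and depends only on those terms. Transport the shuffle through this bijection. The transported shuffle is still uniform and independent of both sequences, so it produces an i.i.d. list. The list $\mathcal Z'_N$ is a $(k_N+o(N))$-corruption of it.

Apply Theorem 1 to the i.i.d. list with $u=3\log N$ and every $k\in\{0,\dots,N\}$. The failure probabilities, at most $3(N+1)N^{-3}$, are summable. Lemma 4 and the strong law for $(\widetilde Z_i)$ give $\limsup R_N/N\le\delta^2+\delta$ for every $\delta>0$. Hence, almost surely,
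$$
\limsup_{N\to\infty}\big|\mathcal A(\mathcal Z'_N)/N-a\big|\le16\sqrt\varepsilon .
$$

Put $\gamma=c_0c_1$ and $\gamma_N=mn/N^2$, where $m,n$ are the class sizes in $\mathcal Z'_N$. The strong law gives $\limsup|m/N-c_1|\le\varepsilon$, and so $\limsup|\gamma_N-\gamma|\le\varepsilon$.

If $\varepsilon>\gamma/2$, the asserted bound exceeds $2$ and is trivial. Otherwise $\liminf\gamma_N\ge\gamma/2$. Since $a\le\gamma$,
$$
|\widehat D-D_c|=\Big|\frac{\mathcal A}{N\gamma_N}-\frac a\gamma\Big|\le\frac{|\mathcal A/N-a|+|\gamma_N-\gamma|}{\gamma_N}.
$$
The upper limit is at most $2(16\sqrt\varepsilon+\varepsilon)/\gamma\le34\sqrt\varepsilon/\gamma$. $\square$

The orders $\sqrt{Nk}$ and $\sqrt\varepsilon$ cannot be improved.

**Theorem 3.** *Let $\mathcal Z$ be i.i.d., with $P_0=P_1$ uniform on $[0,1]$, $c_0=c_1=1/2$ and $N$ even. For $1\le k\le N/2$ there is a randomized $k$-corruption $\mathcal Z'$ with*
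$$
E\big[\mathcal A(\mathcal Z)-\mathcal A(\mathcal Z')\big]\ge\tfrac18\sqrt{Nk}.
$$
*For $k=\lfloor\varepsilon N\rfloor$ with $0<\varepsilon\le1/2$, it satisfies $\liminf\widehat D(\mathcal Z')\ge\sqrt\varepsilon/2$ almost surely along even $N$, although $D_c=0$.*

**Proof.** Any perfect matching on the line must cross every gap that has an odd number of points to its left. For distinct points, the unique optimum therefore pairs the first with the second, the third with the fourth, and so on.

Put $\ell=\lfloor N/(2k)\rfloor\ge N/(4k)$ and split the leftmost $2k\ell$ points into $k$ consecutive blocks of size $2\ell$. In each block, consider replacing the first point by a new point just beyond the last, with a fresh fair label. This changes the matching only within the block.

The $2\ell$ indicators of a label change between successive points, including the new one, are independent fair bits. The old matching counts the odd-numbered bits and the new matching counts the even-numbered ones. The decrease in $\mathcal A$ is thus distributed as $\Sigma/2$, where $\Sigma$ is a sum of $2\ell$ independent signs.

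Make the replacement only when the decrease is positive. Since $E|\Sigma|=2\ell\binom{2\ell}{\ell}4^{-\ell}\ge\sqrt\ell$, the expected total decrease is at least $k\sqrt\ell/4\ge\sqrt{Nk}/8$.

For $k=\lfloor\varepsilon N\rfloor$, the blocks have bounded size and independent labels. The rule is invariant under flipping all labels in a block, including the fresh one, so the expected class sizes remain equal. Hoeffding's inequality and Borel–Cantelli give $m/N\to1/2$ and $\limsup\mathcal A(\mathcal Z')/N\le1/4-\sqrt\varepsilon/8$ almost surely. The last claim follows. $\square$

## 5. Examples

**Time series.** Let $(Z_i)_{i\in\mathbb Z}$ be stationary and ergodic with marginal $\pi$. Suppose the law of $Z_i$ given its infinite past has a $\lambda$-density $f_i$. Mourier's theorem [20] states that the averages of an integrable stationary ergodic sequence in a separable Banach space converge in norm to its mean, almost surely. Applied in $L^1(\lambda)$, it gives Condition 1 conditionally on $(Z_i)_{i\le0}$. Theorem 2 therefore applies.

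The same argument covers two independent series of this kind, one for each class, with $m/N\to c_1$. In $\mathbb R^d$, each may have the form $X_i=g(\zeta_{i-1},\zeta_{i-2},\dots)+\zeta_i$, where $g$ is any measurable function and the $\zeta_i$ are i.i.d. with a density. This includes long-memory linear processes.

**Weak convergence is not enough in Condition 1.** Let the $X_i$ be i.i.d. uniform on $[0,1]$, and put $N_0=0$ and $N_j=2^{j^2}$. For $N_{j-1}<i\le N_j$, let $Y_i$ be the $j$th binary digit of $X_i$. Let $\pi$ be the law of a uniform point with an independent fair label, so that $D_c=0$.

The $\pi$-densities $f_i$ are bounded by $2$ and converge to $1$ weakly in $L^1$. At time $N_j$, however, $\mathcal A\le2^j+N_{j-1}=o(N_j)$. Hence $\widehat D\to1$ along these times.

**Assumption 1 fails.** In the model of Theorem 3, adding the points $0$ and $1$ shifts the entire matching. Up to an error of $2$, the change in $\mathcal A$ is an alternating sum of $N-1$ independent fair bits, which is typically of order $\sqrt N$.

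A unique optimal matching is unchanged by sufficiently small perturbations of the points. So the same behavior, and a lower bound of order $\sqrt{Nk}$, occur in every $\mathbb R^d$ for the uniform density on a thin enough box, whose width depends on $N$.

**The FR statistic has no dimension-free bound of this kind.** Let $P_0=P_1$ be uniform on the unit sphere of $\mathbb R^d$, with $c_0\ne c_1$. For fixed $N$ and large $d$, all pairwise distances exceed $1$ with high probability. Moving one point to the origin then turns the minimal spanning tree into a star. The two possible labels of its center give FR counts about $|c_1-c_0|N$ apart. By Theorem 1, any single replacement moves $\mathcal A$ by only $O(\sqrt N)$ with high probability.

**A Bayes error bound from corrupted data.** Suppose at most $k$ of $N$ i.i.d. observations have been altered. By (1) and the lower bound in Theorem 1, with probability at least $1-3e^{-u}$,
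$$
P_e\le\frac{2\mathcal A(\mathcal Z')}{N}+32\sqrt{\frac{k+1+u}{N}} .
$$
This holds for every sample size, dimension and pair of class distributions.

## 6. Conclusion

The cross-match estimator of HP-divergence remains strongly consistent without independence and under $o(N)$ arbitrary replacements. For fixed priors, its worst-case asymptotic error under a corrupted fraction $\varepsilon$ has exact order $\sqrt\varepsilon$, and the upper bound does not depend on the dimension. The constants have not been optimized. Our lower bound uses essentially one-dimensional distributions, and we leave open whether a fixed density in dimension $d\ge2$ admits a better exponent.
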